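# When do Finitely Many Regular Rays in General Position Form the Infinity Cone of a Convex Set in a Symmetric Space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a symmetric space of noncompact type, for instance the positive definite matrices of determinant one. We prove that a finite set of at least three regular directions in general position is the set of all the directions of half-lines in some closed geodesically convex set if and only if two conditions hold: each direction is principal, and the directions can be joined pairwise by lines which are strongly asymptotic at their common ends. With no genericity assumption, we show that if a closed convex set has finitely many directions, at least three, then each of them is a direction of a totally geodesic hyperbolic plane. Finally, every irreducible $X$ of rank at least two, other than $SL_3(\mathbb R)/SO(3)$, contains a closed convex set with three or four directions which are not all directions of a single totally geodesic subspace of rank one. By a theorem of Balser, the exception is necessary.

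*Keywords:* Infinity cone, geodesic convexity, symmetric space, Tits boundary, ideal frame

*Mathematics Subject Classification:* 52A55, 53C35, 53C24

## 1. Statement of the problem

Ernst and Volle [7] asked which convex cones of a real vector space are *infinity cones*, that is, consist of the directions of all the half-lines lying in some convex set. In finite dimension these are exactly the closed convex cones. In infinite dimension the rays of a cone may have to be moved apart, so that their convex hull acquires no further half-line.

For geodesic convexity this difficulty is already present in finite dimension. Let $X$ be a symmetric space of noncompact type, a setting in which recession analysis is used to study scaling problems in optimization (Hirai [8]). The *directions* of $X$ are the points of its boundary at infinity $\partial X$. For a nonempty closed convex set $C\subset X$, let $\mathcal I(C)\subset\partial X$ be the set of endpoints of the geodesic half-lines contained in $C$. Every half-line from a point of $C$ to a point of $\mathcal I(C)$ lies in $C$. The cone over $\mathcal I(C)$, which is the infinity cone of $C$, is convex for the Tits metric [10, Lemmas 2.1 and 2.3].

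Two directions are *opposite* if they are the ends of a geodesic line. A set of pairwise opposite directions is *antipodal*. The cone over a finite set is convex exactly when the set is antipodal. Such a set has at most two elements in a vector space, but it may have any number of elements in $\partial X$. We study the following problem.

**(P)** *Which finite subsets of $\partial X$ with at least three elements are of the form $\mathcal I(C)$, with $C$ closed and convex?*

The question is raised, for arbitrary convex subsets of $\partial X$, by Balser [2], who credits it to Kleiner and Leeb. In rank one every closed set occurs (Anderson [1]). In higher rank the known results express rigidity. Kleiner and Leeb [10] proved that a nonempty proper closed convex subset of an irreducible space of rank at least two cannot have a Zariski dense stabilizer. They also note how hard it can be, in nonpositive curvature, to control the convex hull of just three rays. Balser proved the following.

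**Proposition 1.1** ([2, Theorem 2]). *Let $C\subset SL_3(\mathbb R)/SO(3)$ be closed and convex, with $\mathcal I(C)$ antipodal and of at least three elements. Then $\mathcal I(C)$ lies in the boundary of a totally geodesic hyperbolic plane.*

According to [2], Kleiner and Leeb also classified the antipodal sets which occur in a product of two hyperbolic planes. The main theorem of [2] solves the analogue of (P) in Euclidean buildings of type $A_2$, where the only obstruction for finite antipodal sets is a holonomy condition.

Our main result (Theorem 4.1) solves (P) in every symmetric space of noncompact type for regular directions in general position. Holonomy is no longer the only obstruction: each direction must also be *principal*, meaning that all the simple roots take the same value on it. For positive definite matrices, this says that the logarithms of the eigenvalues grow at rates in arithmetic progression.

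That these two conditions suffice has an unexpected consequence. Proposition 1.1 fails in every other irreducible space of higher rank, even if hyperbolic planes are replaced by arbitrary subspaces of rank one. In $Sp_4(\mathbb R)/U(2)$, for example, every triple of principal directions in general position is of the form $\mathcal I(C)$, while a generic such triple comes from no subspace of rank one. We know of no earlier convex sets of this kind in symmetric spaces.

Section 2 gives necessary conditions, valid for all antipodal sets. Section 3 constructs the convex sets under slightly stronger conditions, which also allow singular directions. Section 4 combines the two.

## 2. Ideal frames and balanced triples

We refer to [6] for the standard facts used below. Let $G$ be the identity component of the isometry group of $X$. Through the adjoint representation, we view $G$ as a subgroup of $SL_q(\mathbb R)$ stable under transposition, with $G\cap SO(q)$ the stabilizer of a point $o$. Let $\mathfrak p$ be the space of symmetric matrices in the Lie algebra $\mathfrak g$. The geodesics are the curves $s\mapsto ge^{sW}o$, with $g\in G$ and $W\in\mathfrak p$. Rescaling the factors of $X$ does not affect (P), so we use the metric given by $\langle Y,Y'\rangle=\operatorname{tr}(Y^\top Y')$.

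Let $\xi,\eta$ be opposite. After applying an element of $G$, some line $t\mapsto e^{tH}o$, with $H\in\mathfrak p$, runs from $\eta$ to $\xi$. Write $\mathfrak g_\lambda$ for the eigenspaces of $\operatorname{ad}H$, and put
$$N=\exp\Big(\bigoplus_{\lambda>0}\mathfrak g_\lambda\Big),\qquad \mathfrak e=\{U\in\mathfrak p\cap\mathfrak g_0:\langle U,H\rangle=0\}.$$
The lines from $\eta$ to $\xi$ are the curves $t\mapsto e^{tH}e^Uo$ with $U\in\mathfrak e$. They form a Hadamard manifold $E(\xi,\eta)$, isometric to $\exp(\mathfrak e)o$. The map $(u,t,U)\mapsto ue^{tH}e^Uo$ is a diffeomorphism from $N\times\mathbb R\times\mathfrak e$ onto $X$. We write $\pi(x)=U$ for the last coordinate.

The group $N$ fixes $\xi$ and acts simply transitively on the directions opposite to $\xi$. Two geodesics ending at $\xi$ are *strongly asymptotic* there if their distance tends to $0$ for suitable parametrizations. For $u\in N$ and $\gamma\in E(\xi,\eta)$, the line $u\gamma$ is the unique line from $u\eta$ to $\xi$ strongly asymptotic to $\gamma$ at $\xi$.

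**Definition 2.1.** An *ideal frame* of an antipodal set $A$ is a choice of one line between any two points of $A$, such that lines with a common end are strongly asymptotic at that end.

In the language of [11] and [2], an ideal frame is a fixed point of the holonomy. Our second notion measures the rate at which strongly asymptotic lines approach each other.

**Definition 2.2.** Let $\xi,\eta,\zeta$ be pairwise opposite, and take $\|H\|=1$. Write $\zeta=e^Z\eta$, with $Z=\sum_{\lambda>0}Z_\lambda$ and $Z_\lambda\in\mathfrak g_\lambda$. The least $\lambda$ with $Z_\lambda\ne0$ is the *order* of the triple $(\xi;\eta,\zeta)$, and $Z^\circ=Z_\lambda$ is its *leading term*. The triple is *balanced* if the function
$$\psi(U)=\|e^{-U}Z^\circ e^{U}\|^2,\qquad U\in\mathfrak e,$$
attains its infimum. It is *stable* if $\psi$ is proper.

As a function on $E(\xi,\eta)$, $\psi$ is independent of the normalization up to a positive factor. It is a length function of the type studied by Kempf and Ness [9]. The function $s\mapsto\psi(sU)$ is a positive combination of exponentials, and its derivative at $0$ is $-2\langle U,[Z^\circ,Z^{\circ\top}]\rangle$. Hence
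$$\text{the line through $o$ minimizes }\psi\iff [Z^\circ,Z^{\circ\top}]\in\mathbb RH. \tag{1}$$
In that case $H,Z^\circ,Z^{\circ\top}$ span a copy of $\mathfrak{sl}_2(\mathbb R)$ stable under transposition, so this line lies in a totally geodesic hyperbolic plane.

The first assertion of the next proposition is the holonomy argument of Kleiner and Leeb (see [2], [11]). The second is the additional obstruction.

**Proposition 2.3.** *Let $C$ be closed and convex, with $A=\mathcal I(C)$ antipodal and of at least three elements. Then $A$ has an ideal frame, and every triple of $A$ is balanced.*

**Proof of Proposition 2.3.** Let $\xi\neq\eta$ be in $A$, and let $K(\xi,\eta)\subset E(\xi,\eta)$ be the closed convex set of the lines contained in $C$. Suppose that $\gamma\in E(\xi,\eta)$ is strongly asymptotic at $\xi$ to a half-line of $C$. The convex function $d(\gamma(t),C)$ is bounded on $\mathbb R$ and tends to $0$ at $+\infty$, so $\gamma\subset C$. In particular,
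$$\pi(C)\subset K(\xi,\eta). \tag{2}$$
Thus $K(\xi,\eta)$ is nonempty. It is compact, since otherwise $A$ would contain a direction at Tits angle $\pi/2$ from $\xi$.

Let $\zeta=u\eta$, with $u=e^Z\in N$, be a third point of $A$. The same argument shows that $u$ maps $K(\xi,\eta)$ isometrically onto $K(\xi,\zeta)$. The circumcenters of these sets therefore form an ideal frame.

Now normalize so that $\gamma(t)=e^{tH}o$ minimizes $\psi$ over $K(\xi,\eta)$. The midpoint $x_t$ of $\gamma(t)$ and $u\gamma(t)$ belongs to $C$. Put $\varepsilon=e^{-\lambda t}$, where $\lambda$ is the order, and $Y=e^{-tH}Ze^{tH}=\varepsilon Z^\circ+o(\varepsilon)$. Since $\pi$ is invariant under $N$ and $e^{tH}$, the point $\pi(x_t)$ is also the image under $\pi$ of the midpoint of $e^{-Y/2}o$ and $e^{Y/2}o$. The Campbell–Hausdorff formula, applied to $e^{\pm Y/2}e^{\pm Y^\top/2}$, gives
$$e^{\pm Y/2}o=\exp\big(\pm\tfrac14(Y+Y^\top)+\tfrac1{16}[Y,Y^\top]+O(\varepsilon^3)\big)o .$$
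In normal coordinates, midpoints are averages up to terms of third order. Hence $\pi(x_t)=\varepsilon^2M/16+o(\varepsilon^2)$, where $M$ is the component of $[Z^\circ,Z^{\circ\top}]$ in $\mathfrak e$. By (2),
$$\psi(0)\le\psi(\pi(x_t))=\psi(0)-\varepsilon^2\|M\|^2/8+o(\varepsilon^2).$$
Thus $M=0$, and the triple is balanced by (1). $\square$

The direction $\xi$ is *regular* if $\mathfrak a=\mathfrak p\cap\mathfrak g_0$ is abelian. Then $H$ determines a system of simple restricted roots on $\mathfrak a$, and $\xi$ is *principal* if they all take the same value on $H$.

**Definition 2.4.** A set of regular directions is *in general position* if it is antipodal and, for each of its triples $(\xi;\eta,\zeta)$, the vector $Z$ has a nonzero component in every simple root space.

For finite families in a regular $G$-orbit which contains opposite points, this condition is open and dense.

**Lemma 2.5.** *Consider a triple $(\xi;\eta,\zeta)$ from a set of regular directions in general position. If it is balanced, then $\xi$ is principal. If $\xi$ is principal, then the triple is stable and its order depends only on $\xi$.*

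**Proof of Lemma 2.5.** Let $\Theta$ be the set of simple roots taking the least value on $H$, and let $H_\alpha\in\mathfrak a$ be the vector dual to $\alpha$. Then
$$\psi(U)=\sum_{\alpha\in\Theta}c_\alpha e^{-2\alpha(U)},\qquad c_\alpha>0.$$
If $\psi$ has a critical point on $\mathfrak e$, then $H$ is a positive combination of the $H_\alpha$ with $\alpha\in\Theta$. A simple root outside $\Theta$ would then be nonpositive on $H$, which is impossible. So $\xi$ is principal.

Conversely, let $\Theta$ contain all the simple roots. A nonzero vector of the closed positive chamber has positive inner product with $H$. Each nonzero $U\in\mathfrak e$ therefore satisfies $\alpha(U)<0$ for some $\alpha\in\Theta$, and $\psi$ is proper. The order is the common value of the simple roots on $H$. $\square$

## 3. A theorem on stable frames

**Theorem 3.1.** *Let $A$ be a finite antipodal set, of at least three elements, with an ideal frame. Assume that every triple $(\xi;\eta,\zeta)$ of $A$ is stable and that its order depends only on $\xi$. Then some closed convex set $C$ contains the frame and lies within bounded distance of it. In particular, $\mathcal I(C)=A$.*

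We shall merge very wide tubes around the lines of the frame. As in Anderson's construction [1], we exploit the slow variation of angular coordinates at large distance. In higher rank, however, the boundary of a tube contains whole lines, along which there is no convexity to absorb an error. Near those lines the tubes must be left unchanged, although the lines belonging to different tubes approach each other exponentially. Stability supplies a slowly varying coordinate which tells them apart.

The construction depends on a large parameter $T$, which is chosen last. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $T$, on the points, or on the tangent vectors considered.

### 3.1. A gauge made of exterior powers: basic facts

Let $G$ and $\mathfrak g$ act on $\Lambda^k\mathbb R^q$, for $1\le k<q$. Matrices carry the Hilbert–Schmidt norm. For $y=ao$ and $x=go$, put
$$L_k=\log\|\Lambda^k(a^{-1}g)\|,\qquad \omega_k=e^{-L_k}\Lambda^k(a^{-1}g),\qquad p_k=\omega_k\omega_k^\top,$$
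$$\theta_k=\exp\big(L_k/T-k(q-k)T\big),\qquad D(y,x)=T\Big(\sum_k\theta_k-1\Big).$$
We call $P(a,x)=(\theta_k^2p_k)_k$ the *state*. It is a point of a fixed Euclidean space.

The function $D$ is smooth, and it tends to infinity with $d(y,x)$. If $d(y,x)\lesssim1$, then $D\le-T/2$. The $L_k$ are Lipschitz, so moving $y$ by a bounded distance $\ell$ multiplies $D+T$ by $1+O(\ell/T)$. Where $D\le T$, it thus changes $D$ by $O(\ell)$.

Primes denote derivatives at $s=0$ along a motion $(ae^{sU},ge^{sW})$, with $U,W\in\mathfrak p$. Set
$$v_k=\omega_k',\qquad Q=\sum_k\theta_k\big(2\|v_k\|^2+L_k'^2/T\big).$$

**Lemma 3.2.** *We have $D''=Q$, so $D$ is convex on $X\times X$. Where $D\le T$, the following hold.*

i) *$\|p_k'\|+\|[U,p_k]\|\lesssim\|v_k\|$ and $\|p_k''\|\lesssim\|v_k\|^2+\|U\|\|v_k\|$.*

ii) *$\|W\|\lesssim\|U\|+e^{q^2T}Q^{1/2}$.*

iii) *If $\theta_k\ge1/T$, then $\omega_k$ is within $O(e^{-T^2})$ of a matrix of rank one.*

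iv) *$\|P'\|\lesssim Q^{1/2}$ and $\|P''\|\lesssim Q+\|U\|Q^{1/2}$. If $U=0$, then $\|P'\|=o(Q^{1/2})$ and $\|P''\|=o(Q)$, uniformly as $T\to\infty$.*

**Proof of Lemma 3.2.** We drop the index $k$. We have $v=-U\omega+\omega W-L'\omega$ and $v\perp\omega$. The operator $\omega\mapsto-U\omega+\omega W$ is self-adjoint, whence $L''=2\|v\|^2$. This gives $D''=Q$.

Put $R=v\omega^\top$. Direct computation yields
$$p'=R+R^\top,\qquad [U,p]=R^\top-R,\qquad p''=4vv^\top-4\|v\|^2p+[U,[U,p]], \tag{3}$$
and i) follows.

Let $\mu_1\ge\dots\ge\mu_q$ be the logarithms of the singular values of $a^{-1}g$, and let $w_1,\dots,w_q$ be corresponding right singular vectors. Then $w_1\wedge\dots\wedge w_k$ is a right singular vector of $\omega$ for a singular value $\gtrsim1$. Hence
$$\|W(w_1\wedge\dots\wedge w_k)\|\lesssim\|\omega W\|\lesssim\|v\|+|L'|+\|U\|.$$
In the basis $(w_i)$, the left side controls $W_{11}+\dots+W_{kk}$ and the entries $W_{ij}$ with $i\le k<j$. As $k$ varies, these control the traceless symmetric matrix $W$. Since $L_k\ge0$, we have $\theta_k\ge e^{-q^2T/4}$, and ii) follows.

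Next, $L_k=\mu_1+\dots+\mu_k+O(1)$, and $L_k=k(q-k)T^2+T\log\theta_k$ with all $\theta_k\le2$. Set $L_0=L_q=0$. If $\theta_k\ge1/T$, then
$$\mu_k-\mu_{k+1}=2L_k-L_{k-1}-L_{k+1}+O(1)\ge2T^2-O(T\log T)\ge T^2. \tag{4}$$
This proves iii).

Finally, $|\theta'|\lesssim(\theta Q/T)^{1/2}$ and $0\le\theta''\le Q/T$. So the terms of $P'$ and $P''$ which contain a derivative of $\theta$ are $o(Q^{1/2})$ and $o(Q)$ respectively. The remaining terms are $\theta^2p'$ and $\theta^2p''$, and i) gives the first part of iv).

Let $U=0$. If $\theta<1/T$, the spare factor $\theta$ makes these two terms small. If $\theta\ge1/T$, let $e$ be a top left singular vector of $\omega$. By iii) and (3), $p'$ and $p''$ are multiples of $ee^\top$, up to errors $O(e^{-T^2}\|W\|)$ and $O(e^{-T^2}\|W\|^2)$. Being traceless, they are themselves of that size. We conclude by ii). $\square$

**Lemma 3.3.** *Consider a second motion $(\tilde ae^{s\tilde U},ge^{sW})$, whose quantities carry a tilde. Suppose that $D\le T$ and that $\nu=\tilde a^{-1}a$ lies in a fixed compact subset of $G$. Put $\delta_k=\tilde L_k-L_k=\frac12\log\operatorname{tr}(\nu p_k\nu^\top)$. Then*
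$$|\tilde D-D|\lesssim\sum_k\theta_k|\delta_k|,\qquad |(\tilde D-D)'|\lesssim\sum_k\theta_k\big(|\delta_kL_k'|/T+|\delta_k'|\big), \tag{5}$$
$$\tilde Q^{1/2}+|(\tilde D-D)'|\lesssim Q^{1/2}+\|\nu'\|. \tag{6}$$

**Proof of Lemma 3.3.** The $\delta_k$ are bounded, $\tilde\theta_k=\theta_ke^{\delta_k/T}$, and $D'=\sum_k\theta_kL_k'$. This gives (5). From $\tilde\omega_k=\nu\omega_k/\|\nu\omega_k\|$ we get $\|\tilde v_k\|+|\delta_k'|\lesssim\|v_k\|+\|\nu'\|$, which gives (6). $\square$

### 3.2. Limit states

Let $\mathcal P$ be the compact set of all the limits of $P(1,x)$ along sequences with $T\to\infty$ and $D(o,x)/T\to0$. A state $P\in\mathcal P$ has weights $\theta_k$ of sum one. We call $k$ *active* if $\theta_k>0$.

Write $x=\exp(T^2W_T)o$. The vectors $W_T\in\mathfrak p$ are bounded, and we let $W_\infty$ be one of their limit points. By (4), for active $k$, the $k$ largest eigenvalues of $W_\infty$ are separated from the others. Moreover $p_k=e_ke_k^\top$, where the unit $k$-vector $e_k$ represents the corresponding spectral subspace $V_k$. Define the convex Lipschitz function
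$$b_P(ao)=\sum_{k\text{ active}}\theta_k\log\|a^{-1}e_k\|.$$
Along the sequence, and uniformly for $a$ in compact sets, $D(ao,x)-D(o,x)$ tends to $b_P(ao)$. Likewise $P(a,x)$ tends to a state of $\mathcal P$, with the same weights and with vectors proportional to $a^{-1}e_k$.

For a line $\gamma(t)=ae^{tH}o$, consider the two quantities
$$\partial_tD(\gamma(t),x)=-\sum_k\theta_k\operatorname{tr}(Hp_k),\qquad \rho_\gamma(t,x)=\Big(\sum_k\theta_k\|[H,p_k]\|^2\Big)^{1/2}.$$
Both are continuous functions of the state $P(ae^{tH},x)$. They therefore converge, locally uniformly in $t$, to $(b_P\circ\gamma)'(t)$ and to a limit $\rho_\gamma(t,P)$. If all the active vectors $a^{-1}e_k$ are eigenvectors of $H$, then $b_P\circ\gamma$ is affine and $\rho_\gamma(\cdot,P)=0$. Otherwise $b_P\circ\gamma$ is strictly convex and $\rho_\gamma(\cdot,P)>0$.

For functions of $(t,x)\in\mathbb R\times X$, primes will refer to a geodesic $(t+s\tau,ge^{sW}o)$. Lemma 3.2 i), with $U=\tau H$, gives
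$$|\tau|\rho_\gamma\lesssim Q^{1/2}. \tag{7}$$

Stability enters only through the next lemma.

**Lemma 3.4.** *Let $Z^\circ$ be the leading term of a stable triple, normalized as in Section 2. If $P\in\mathcal P$ and $b_P$ is constant on the line $e^{tH}o$, then $Z^\circ e_k\ne0$ for some active $k$.*

**Proof of Lemma 3.4.** Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $W_\infty$. For active $k$, the orthogonal projector $\Pi_k$ onto $V_k$ commutes with $\mathfrak a$. It also commutes with $H$, since $e_k$ is an eigenvector of $H$.

Let $U$ be the orthogonal projection of $\sum\theta_k\Pi_k$ on $\mathfrak g$. This projection commutes with transposition and with $\operatorname{ad}\mathfrak g$. Hence $U\in\mathfrak a$, $[H,U]=0$, and
$$\langle U,Y\rangle=\sum_{k\text{ active}}\theta_k\langle Ye_k,e_k\rangle\qquad(Y\in\mathfrak p).$$
This number vanishes for $Y=H$ and is positive for $Y=W_\infty$. Thus $U\in\mathfrak e\setminus\{0\}$.

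Suppose that $Z^\circ e_k=0$ for all active $k$, and decompose $Z^\circ=\sum Y_\alpha$ into weight vectors of $\mathfrak a$. Each $e_k$ is a weight vector too, so $Y_\alpha e_k=0$. Therefore
$$\alpha(U)\|Y_\alpha\|^2=\langle U,[Y_\alpha,Y_\alpha^\top]\rangle=\sum_{k\text{ active}}\theta_k\|Y_\alpha^\top e_k\|^2\ge0.$$
Then $\psi(sU)$ is bounded for $s\ge0$, contrary to stability. $\square$

### 3.3. Merging the tubes at one end

Fix $\xi\in A$. After applying an element of $G$, the lines of the frame which end at $\xi$ are
$$\gamma_j(t)=u_je^{tH}o,\qquad u_j\in N,\quad u_0=1.$$
We scale $H$ so that the leading terms of all the triples based at $\xi$ lie in $\mathfrak g_1$. Let $Z_j$ be the component of $\log u_j$ in $\mathfrak g_1$. For $j\ne l$, the difference $Z_j-Z_l$ is the leading term of $\log(u_l^{-1}u_j)$, so Lemma 3.4 applies to it.

Write $D_j(t,x)=D(\gamma_j(t),x)$, $Q_j=D_j''$ and $\rho_j=\rho_{\gamma_j}$.

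**Proposition 3.5.** *Let $c>0$ be small enough, then $r$ large enough, and then $T$ large enough. There is a smooth function $F$ on $\mathbb R\times X$, at each point a convex combination of the $D_j$, with the following properties for $t\ge r$. First, $|F-D_j|\le1$ wherever $F\le T$ or $D_j\le T$. Second, wherever $|F|\le\sqrt T$:*

a) *$|(F-D_j)'|\lesssim Q_j^{1/2}+|\tau|$ and $|\partial_t(F-D_j)|\le c$, for all $j$;*

b) *if $|\partial_tF|<3c$, then $F''\gtrsim\min_jQ_j$;*

c) *if $|\partial_tD_j|<c$ and $\rho_j<ce^{-t}$, then $F=D_j$.*

**Proof of Proposition 3.5.** The first property holds for any convex combination, because $d(\gamma_j(t),\gamma_0(t))\lesssim e^{-t}$. In the estimates below, $t\geq 0$ and $|D_0|\le2\sqrt T$. Quantities without the index $j$ refer to $\gamma_0$. Put
$$\varepsilon=e^{-t},\qquad S=Q^{1/2}+\varepsilon|\tau|,\qquad \Delta_j=D_j-D_0.$$
In this proof the implied constants are also independent of $c$, of $r$, and of the number $M$ introduced in Step 3.

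*Step 1: comparing the tubes.* On $\Lambda^k\mathbb R^q$ we have a finite sum
$$\nu_j:=e^{-tH}u_j^{-1}e^{tH}=1+\sum_{\lambda\ge1}\varepsilon^\lambda Y_\lambda,\qquad[H,Y_\lambda]=\lambda Y_\lambda,\quad Y_1=-Z_j.$$
Hence $\rho\lesssim\rho_j+\varepsilon$. By (6), with the two lines exchanged, $S\lesssim Q_j^{1/2}+\varepsilon|\tau|$. Together with (7), this gives
$$Q_j\gtrsim c^2S^2\quad\text{wherever }\rho_j\ge c\varepsilon. \tag{8}$$
Since $\lambda\operatorname{tr}(Y_\lambda p_k)=\operatorname{tr}(Y_\lambda[p_k,H])$, the numbers $\delta_k=\frac12\log\operatorname{tr}(\nu_jp_k\nu_j^\top)$ satisfy
$$|\delta_k|\lesssim\varepsilon\big(\|[H,p_k]\|+\varepsilon\big),\qquad |\delta_k'|\lesssim\varepsilon\|p_k'\|+\varepsilon|\tau|\big(\|[H,p_k]\|+\varepsilon\big).$$
By Lemma 3.2 i) and (5),
$$|\Delta_j|\lesssim\varepsilon(\rho+\varepsilon),\qquad|\Delta_j'|\lesssim\varepsilon S. \tag{9}$$

*Step 2: a slow coordinate.* Let $\Sigma$ be the compact set of the states $P\in\mathcal P$ for which $b_P$ is constant on $\gamma_0$. Fix $P^*\in\Sigma$, with active set $I$ and vectors $e_k$, so that $He_k=\lambda_ke_k$.

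By Lemma 3.4, the tuples $(Z_je_k)_{k\in I}$ are pairwise distinct. We can therefore choose vectors $e_k^+$, possibly zero, with $He_k^+=(\lambda_k+1)e_k^+$, such that the numbers $z_j=\sum_{k\in I}\langle Z_je_k,e_k^+\rangle$ are pairwise distinct. Define
$$z=\frac1\varepsilon\sum_{k\in I}\frac{\langle p_ke_k,e_k^+\rangle}{\langle p_ke_k,e_k\rangle}=\sum_{k\in I}\frac{\langle g^\top e_k,g^\top e_k^+\rangle}{\|g^\top e_k\|^2}.$$
The second expression shows that $z$ depends on $x=go$ alone. We claim that, when the state $P=P(e^{tH},x)$ is close to $P^*$,
$$\varepsilon|z'|\lesssim S/T,\qquad\varepsilon^2|z''|\lesssim S^2/T. \tag{10}$$

Fix $k\in I$. Put $w=\omega_k^\top e_k$, and let $w^+$ be the component of $\omega_k^\top e_k^+$ orthogonal to $w$. Near $P^*$ we have $\theta_k\gtrsim1$ and $\|w\|\gtrsim1$, so $\|w^+\|\lesssim e^{-T^2}$ by Lemma 3.2 iii).

The symmetric operator $B=W-L_k'-\tau\lambda_k$ satisfies $Bw=v_k^\top e_k$. Thus $\|Bw\|\lesssim S$. By Lemma 3.2 ii), also $\varepsilon\|B\|\lesssim\varepsilon(\|W\|+|\tau|)\lesssim e^{q^2T}S$. Along the geodesic, the $k$-th term of $z$ equals a constant plus
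$$\frac1\varepsilon\,\frac{\langle e^{2sB}w,w^+\rangle}{\langle e^{2sB}w,w\rangle},$$
where $\varepsilon,B,w,w^+$ are taken at $s=0$. The first two derivatives of the quotient at $0$ are $O(\|Bw\|\|w^+\|)$ and $O(\|Bw\|\|B\|\|w^+\|)$. This proves (10).

Now let $\tilde p_k$ be the matrix $p_k$ attached to $\gamma_j$. Then $p_k$ is a scalar multiple of $\nu_j^{-1}\tilde p_k(\nu_j^{-1})^\top$, with factor $1+O(\varepsilon)$. Moreover
$$\langle\tilde p_ke_k,e_k^+\rangle=\langle[H,\tilde p_k]e_k,e_k^+\rangle=O(\rho_j).$$
As $P\to P^*$ and $t\to\infty$, we have $\tilde p_k\to e_ke_k^\top$ and $\nu_j^{-1}=1+\varepsilon Z_j+o(\varepsilon)$. Consequently
$$z=z_j+O(\rho_j/\varepsilon)+o(1).$$
Choose smooth functions $\varphi_j:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\varphi_j=1$ near $z_j$. There is then an open neighborhood of $P^*$ on which (10) holds and on which, for small $c$ and large $t$,
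$$\rho_j<c\varepsilon\ \Longrightarrow\ \varphi_j(z)=1. \tag{11}$$

*Step 3: the function $F$.* Cover $\Sigma$ by finitely many such neighborhoods, with associated functions $z^m$ and $\varphi_j^m$. Choose smooth functions $\beta_m\ge0$ compactly supported in them, with $\sum_m\beta_m\le1$ everywhere and $\sum_m\beta_m=1$ on an open set $\mathcal O\supset\Sigma$. By compactness of $\mathcal P$, for $c$ small and $T$ large,
$$|\partial_tD_0|\le4c\ \text{ and }\ \rho\le c\ \Longrightarrow\ P\in\mathcal O. \tag{12}$$
Fix a smooth $\kappa_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For a large number $M$, put
$$\sigma_j=\sum_m\beta_m(P)\varphi_j^m(z^m),\qquad\kappa=\kappa_0\Big(\frac{\rho^2}{M^2\varepsilon^2}\Big),\qquad F=D_0+\sum_j\kappa\sigma_j\Delta_j.$$
This is a convex combination of the $D_j$. We choose $M$ after $c$, and then $r$ with $2Me^{-r}\le c$.

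If $\rho_j<c\varepsilon$, then $\rho\lesssim\varepsilon$, so $\rho<M\varepsilon$ and $\kappa=1$. If moreover $P\in\mathcal O$, then (11) shows that $F=D_j$ near the point considered.

*Step 4: the estimates.* Where $\rho>2M\varepsilon$, we have $F=D_0$ locally. Assume then that $\rho\le2M\varepsilon$, and put $\vartheta=e^{-r}+1/T$. By Lemma 3.2 iv) and (10),
$$\varepsilon|\sigma_j'|\lesssim\vartheta S,\qquad\varepsilon^2|\sigma_j''|\lesssim\vartheta S^2.$$
Lemma 3.2 i) and the bounds on $\theta_k',\theta_k''$ give $|(\rho^2)'|\lesssim\rho Q^{1/2}$ and $|(\rho^2)''|\lesssim Q$. For the latter we use $|\tau|\|[H,p_k]\|\lesssim\|v_k\|$. The derivatives of $\kappa$ vanish unless $\rho\ge M\varepsilon$, and then $M\varepsilon|\tau|\lesssim S$ by (7). Hence
$$M\varepsilon|\kappa'|\lesssim S,\qquad M^2\varepsilon^2|\kappa''|\lesssim S^2.$$
By (9), $|\Delta_j|\lesssim M\varepsilon^2$ and $|\Delta_j'|\lesssim\varepsilon S$. It follows that
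$$|(F-D_0)'|\lesssim M\varepsilon S, \tag{13}$$
$$F''\ge\min_jQ_j-\sum_j\big|2(\kappa\sigma_j)'\Delta_j'+(\kappa\sigma_j)''\Delta_j\big|\ge\min_jQ_j-O(1/M+M\vartheta)S^2. \tag{14}$$

When $W=0$ and $\tau=1$, we have $S\lesssim1$. So (9) and (13) give a) for large $r$. Property c) now follows from a), (12) and the last paragraph of Step 3.

Under the hypothesis of b), either $F=D_0$ locally, or $\rho\le2M\varepsilon$ and $P\in\mathcal O$ by (12). In the second case, if some $\rho_j<c\varepsilon$, then $F=D_j$ locally. If not, (8) holds for all $j$. The error in (14) is then at most $\frac12\min_jQ_j$, once $M$, $r$ and $T$ are successively taken large. $\square$

### 3.4. The proof of Theorem 3.1

Write $A=\{\xi_i\}$. Let $\gamma_{ij}$ be the line of the frame from $\xi_j$ to $\xi_i$, parametrized as in Section 3.3 for the end $\xi_i$. Thus $\gamma_{ji}$ is the same line, with an affine parameter running the other way.

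Apply Proposition 3.5 at every end with the same $c$ and $r$. We take $r$ so large that the *tails* $\gamma_{ij}([r,\infty))$ and $\gamma_{ji}([r,\infty))$ are disjoint. We obtain functions $F_i$, and continuous functions
$$f_i(x)=\min_{t\ge r}F_i(t,x),\qquad f_*=\min_if_i.$$

Put $D_o=D(o,\cdot)$, $Q_o=D_o''$ and $P(x)=P(1,x)$. Call $x$ *central* if $|D_o(x)|<T^{1/4}$. We shall use the following consequence of Section 3.2. Suppose that a strict inequality between limit quantities holds for $t$ in a compact set and for $P\in\mathcal P\cap\mathcal C$, with $\mathcal C$ closed. Then, for large $T$, its counterpart holds at every central $x$ with $P(x)\in\mathcal C$.

*Step 1: zones.* Let $B_i$ be the compact set of the states $P\in\mathcal P$ for which $b_P\circ\gamma_{ij}$ is nonincreasing. It does not depend on $j$, since $b_P$ is convex and Lipschitz. The set $B_i\cap B_j$ consists of the states for which $b_P$ is constant on $\gamma_{ij}$.

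No state belongs to three of these sets. Indeed, let $b_P$ be constant on both $\gamma_{ij}(t)=e^{tH}o$ and $\gamma_{il}=e^Z\gamma_{ij}$. Then $e_k$ and $e^{-Z}e_k$ are eigenvectors of $H$ for every active $k$. This forces $Z^\circ e_k=0$, contrary to Lemma 3.4.

Choose open sets $\mathcal N_{ij}=\mathcal N_{ji}\supset B_i\cap B_j$, with disjoint closures for distinct pairs. Take them so small that, for $P\in\overline{\mathcal N_{ij}}\cap\mathcal P$ and $r\le t\le r+1$,
$$|(b_P\circ\gamma_{ij})'(t)|<c,\qquad\rho_{\gamma_{ij}}(t,P)<ce^{-t}. \tag{15}$$
On the compact set $B_i\setminus\mathcal N_{ij}$ we have $(b_P\circ\gamma_{ij})'(r)<0$. So we can choose open sets $\mathcal N_i\supset B_i$, with $\mathcal N_i\cap\mathcal N_j\subset\mathcal N_{ij}$, such that for $P\in\overline{\mathcal N_i}\cap\mathcal P$ and $j\neq i$,
$$(b_P\circ\gamma_{ij})'(r)<c,\qquad\text{and}\qquad(b_P\circ\gamma_{ij})'(r)<0\ \text{ if }P\notin\mathcal N_{ij}. \tag{16}$$

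*Step 2: joining two ends.* Define $F_{ij}(t,x)$, for $t\in\mathbb R$, as follows. On the tail toward $\xi_i$ it is $F_i$. On the tail toward $\xi_j$ it is $F_j$, after the change of parameter. In between it is $D(\gamma_{ij}(t),x)$. By (15) and property c), $F_{ij}$ is smooth for $x$ near any central point with state in $\overline{\mathcal N_{ij}}$. There we put $f_{ij}=f_{ji}=\min_tF_{ij}(t,\cdot)$.

Let $\Phi$ be either $F_i$, with $t\geq r$, or $F_{ij}$. By b), we have $\Phi''\ge0$ wherever $|\Phi|\le\sqrt T$ and $|\partial_t\Phi|$ is below a fixed positive threshold. Hence:

$(\ast)$ *On an interval where $|\Phi(\cdot,x)|\le\sqrt T$, if $\partial_t\Phi$ is nonnegative at one point, then it is nonnegative at all later points.*

Suppose that $|\min_t\Phi(t,x)|\le\sqrt T/2$. If $\Phi=F_i$ and $r$ is a minimizer, suppose also that $\partial_tF_i(r,x)<3c$. In the relevant range $\Phi(\cdot,x)$ is within $1$ of a convex function. Between two minimizers it therefore exceeds its minimum by at most $2$. By $(\ast)$, the minimizers form a compact interval $J$.

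On a convex product neighborhood of $J\times\{x\}$ in the domain of $\Phi$, property b) applies on the tails, and $\Phi''\ge0$. For points close to $x$, the minimizers stay in this neighborhood. Partial minimization preserves convexity, so
$$\min_t\Phi(t,\cdot)\ \text{ is convex near }x. \tag{17}$$

For central $x$ with $P(x)\in\mathcal N_i$, define $h(x)=f_{ij}(x)$ if $P(x)\in\mathcal N_{ij}$ for some $j$, and $h(x)=f_i(x)$ otherwise. The choice of the neighborhoods makes this unambiguous.

We claim that $h$ agrees locally with a single function $f_i$ or $f_{ij}$. Only the case $P(x)\in\mathcal N_i\cap\partial\mathcal N_{ij}$ needs an argument. By (16), $\partial_tF_{ij}(r,\cdot)<0$ near $x$. Suppose that, at such a point, $F_{ij}(t_1,\cdot)\le F_{ij}(r,\cdot)$ for some $t_1<r$. Comparison with the decreasing function $D(\gamma_{ij}(t),\cdot)$ shows that $|F_{ij}|\le\sqrt T$ on $[t_1,r]$. The mean value theorem now contradicts $(\ast)$. Thus $f_{ij}=f_i$ near $x$, as claimed.

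*Step 3: filling the center.* Let $\chi$ be the square of a smooth function of the state with values in $[0,1]$, compactly supported in $\bigcup_i\mathcal N_i$ and equal to $1$ near $\bigcup_i B_i$. For central $x$, set
$$f(x)=\chi(P(x))\,h(x)+\big(1-\chi(P(x))\big)D_o(x).$$
This function is continuous. We show that it is convex near each of its zeros.

Let $\mathcal K$ be the closure of $\{\chi<1\}$. For $P\in\mathcal K\cap\mathcal P$, each function $b_P\circ\gamma_{ij}$ tends to $+\infty$ at both ends, and $\rho_{\gamma_{ij}}(\cdot,P)>0$. By compactness and convexity, there is $r'>r$, independent of $T$, such that
$$D(\gamma_{ij}(t),x)>D(\gamma_{ij}(r),x)+2\qquad(t\ge r',\ x\text{ central},\ P(x)\in\mathcal K). \tag{18}$$
At such points $x$, the minimizers of $\Phi(\cdot,x)$ lie in a fixed bounded interval. Moreover $D(y,x)\ge D_o(x)-O(1)$ for all $y$ on the frame.

Let $f(x)=0$. If $P(x)\notin\operatorname{supp}\chi$, then $f=D_o$ near $x$. If $P(x)\notin\mathcal K$, then $f=h$ near $x$ and (17) applies, the condition at $t=r$ being ensured by (16) and a).

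In the remaining case $|h(x)-D_o(x)|\lesssim1$, so the discussion preceding (17) again applies. Near $x$ we have
$$f=\min_t\Psi(t,\cdot),\qquad\Psi=\chi\Phi+(1-\chi)D_o,$$
where $\chi$ stands for $\chi(P(\cdot))$. Near $J\times\{x\}$, the parameter $t$ is bounded and the functions $\rho_\gamma$ of the frame are bounded below, independently of $T$. By (6), (7), a) and b),
$$\Phi''\gtrsim Q_o+\tau^2,\qquad|\Phi-D_o|\lesssim1,\qquad|(\Phi-D_o)'|\lesssim Q_o^{1/2}+|\tau|.$$
Lemma 3.2 iv) gives $|\chi'|\le o(1)(\chi Q_o)^{1/2}$ and $|\chi''|\le o(1)Q_o$. Therefore, with $c_1>0$ independent of $T$,
$$\Psi''=\chi\Phi''+(1-\chi)Q_o+2\chi'(\Phi-D_o)'+\chi''(\Phi-D_o)\ge\big(c_1-o(1)\big)(Q_o+\chi\tau^2)\ge0.$$
Every minimizer of $\Phi$ in $t$ also minimizes $\Psi$. Partial minimization near $J$ shows that $f$ is convex near $x$.

*Step 4: the convex set.* There is a constant $C_1$, independent of $T$, such that at central points
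$$f\le D_o+C_1,\qquad\text{and}\qquad\min(f,f_*)<D_o-C_1\ \Longrightarrow\ f=f_*. \tag{19}$$
The inequality follows by taking $t=r$.

For large $C_1$, the hypothesis of the implication excludes $P(x)\in\mathcal K$, by the remark following (18). So $f(x)=h(x)$, and $P(x)\in\mathcal N_i$ for some $i$. If $l\ne i$ and $P(x)\notin\mathcal N_{il}$, then (16) shows that $D(\gamma_{il}(t),x)$ is decreasing for $t\le r$, whence $f_l(x)\ge D_o(x)-O(1)$. If $P(x)\in\mathcal N_{ij}$, then $f_{ij}(x)$ is the least of $f_i(x)$, $f_j(x)$ and a number at least $D_o(x)-O(1)$. Thus $h$ and $f_*$ are minima of the same terms, apart from terms at least $D_o-C_1$. This proves (19).

Define
$$\Omega=\{D_o\le-T^{1/4}\}\ \cup\ \{x\text{ central}:f(x)\le0\}\ \cup\ \{D_o\ge T^{1/4},\ f_*\le0\}.$$
By (19), $\Omega$ contains the open set $\{D_o<-C_1\}$, and it agrees with $\{f_*\le0\}$ on the open set $\{D_o>C_1\}$. On the open set of central points it agrees with $\{f\le0\}$. Hence $\Omega$ is closed. By Step 3, it is locally convex at its central points.

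Let $D_o(x)\ge T^{1/4}$ and $f_*(x)=f_i(x)=0$. Suppose that $f_j(x)=0$ for another index $j$. Then $D(\cdot,x)\le1$ at a point of each tail of $\gamma_{ij}$, and hence between the tails. This would give $D_o(x)\lesssim1$, which is false. So $f_*=f_i$ near $x$. Moreover $F_i(r,x)>0$, so $r$ is not a minimizer and (17) applies. Thus $\Omega$ is locally convex everywhere.

For large $T$, the set $\Omega$ contains any prescribed ball about $o$. On the tails $f_*\le-T/2$, so by (19) they too lie in $\Omega$. The connected component $C$ of $o$ in $\Omega$ therefore contains the frame.

The set $C$ is closed, connected and locally convex. Any two of its points are joined by a shortest path within $C$. By local convexity this path is a geodesic of $X$. Hence $C$ is convex (compare [2, Proposition 4.1]).

Finally, each $x\in C$ satisfies $D(y,x)\le T$, either for $y=o$ or for some $y$ on the frame. So $C$ lies within bounded distance of the frame, and $\mathcal I(C)=A$. $\square$

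## 4. The main result

By a *rank one subspace* we mean a complete totally geodesic submanifold of rank one.

**Theorem 4.1.** *Let $X$ be a symmetric space of noncompact type.*

i) *A finite set of at least three regular directions in general position equals $\mathcal I(C)$ for some closed convex set $C$ if and only if its points are principal and it has an ideal frame.*

ii) *A direction belongs to some antipodal set $\mathcal I(C)$ of at least three elements, with $C$ closed and convex, if and only if it lies in the boundary of a totally geodesic hyperbolic plane. Such directions form finitely many $G$-orbits.*

iii) *Let $X$ be irreducible of rank at least two. There is a closed convex set $C$ such that $\mathcal I(C)$ is finite and lies in the boundary of no rank one subspace if and only if $X$ is not, up to scale, $SL_3(\mathbb R)/SO(3)$. One can take $\mathcal I(C)$ with four elements when the root system is $A_2$, and with three otherwise.*

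**Proof of Theorem 4.1.** Statement i) follows from Proposition 2.3, Lemma 2.5 and Theorem 3.1.

In ii), necessity follows from Proposition 2.3 and (1). For sufficiency, take an ideal triangle in the plane. The vector $H$ defining such a direction is proportional to the neutral element of an $\mathfrak{sl}_2$-triple, and these triples form finitely many conjugacy classes [5, Chapter 9].

For iii) we need two ways of finding ideal frames.

**Lemma 4.2.** *If the Weyl group of $X$ contains $-1$, then every antipodal triple of regular directions has an ideal frame. Consequently, every triple of principal directions in general position is of the form $\mathcal I(C)$.*

**Proof of Lemma 4.2.** In the groups $N$ attached to $\xi_1,\xi_3,\xi_2$ respectively, take $u_1,u_3,u_2$ with $u_1\xi_2=\xi_3$, $u_3\xi_1=\xi_2$ and $u_2\xi_3=\xi_1$. Then $u_2u_3u_1$ exchanges $\xi_1$ and $\xi_2$, so it preserves the maximal flat joining them. Its linear part on this flat is an element of the Weyl group which sends the regular vector $H$ to $-H$, and hence equals $-1$. It therefore has a fixed point in the flat, and it preserves the line $\gamma$ from $\xi_2$ to $\xi_1$ through that point. The lines $\gamma$, $u_1\gamma$ and $u_3u_1\gamma$ form a frame. $\square$

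Next let $X$ be the space of real or complex positive definite $n\times n$ matrices of determinant one. Its principal directions correspond to complete flags. For a flag $\xi_i$, let the $k$-vector $w_i^k$ represent its member of dimension $k$. The following lemma makes statement i) explicit in this case.

**Lemma 4.3.** *An antipodal set of principal directions of this space has an ideal frame if and only if the $w_i^k$ can be scaled so that, for all $i\ne j$, the number*
$$|w_i^k\wedge w_j^{n-k}|^{1/(k(n-k))}$$
*does not depend on $k\in\{1,\dots,n-1\}$.*

**Proof of Lemma 4.3.** For $g\in SL_n$, put $b_i^k(go)=\log\|g^{-1}w_i^k\|/(k(n-k))$. These functions are invariant under the group $N$ attached to $\xi_i$, and they decrease at one common rate along the lines ending at $\xi_i$. On the flat joining $\xi_i$ and $\xi_j$ they are affine coordinates, and there
$$b_i^k+b_j^{n-k}=\frac{\log|w_i^k\wedge w_j^{n-k}|}{k(n-k)}.$$
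Given a frame, scale so that $b_i^1=\dots=b_i^{n-1}$ on its lines ending at $\xi_i$. The stated condition follows. Conversely, under that condition, the line of this flat on which all the $b_i^k$ agree is also the line on which all the $b_j^k$ agree. These lines form a frame. $\square$

We return to iii). A finite set $\mathcal I(C)$ is antipodal, and if it has at most two elements it lies in the boundary of a line. So Proposition 1.1 settles the case of $SL_3(\mathbb R)/SO(3)$.

For the other spaces we use two tests. Suppose that a triple $(\xi;\eta,\zeta)$ of order $\lambda$ lies in the boundary of a rank one subspace $X_1$. Place $o$ on the line of $X_1$ from $\eta$ to $\xi$. The horospherical group of $X_1$ at $\xi$ is contained in $N$ and is transitive on $\partial X_1\setminus\{\xi\}$. Hence $Z$ lies in its Lie algebra, and so
$$Z\in\mathfrak g_\lambda\oplus\mathfrak g_{2\lambda}. \tag{20}$$
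Moreover $[Z^\circ,Z^{\circ\top}]$ is tangent to $X_1$ and commutes with $H$, so it is a multiple of $H$. By (1),
$$\text{the line of $X_1$ from $\eta$ to $\xi$ minimizes }\psi. \tag{21}$$

Assume first that the Weyl group contains $-1$. The root system is then not $A_2$, so it has a root of height three. The triples of principal directions in general position with $Z_{3\lambda}\ne0$ thus form an open dense set of triples. Each of them is of the form $\mathcal I(C)$ by Lemma 4.2, and each violates (20).

If the Weyl group does not contain $-1$ and the root system is not $A_2$, then the Dynkin diagram contains $A_3$. Hence $\mathfrak g$ contains $\mathfrak{sl}_4(\mathbb R)$ [4, Théorème 7.2], and with it $\mathfrak{sp}_4(\mathbb R)$. A connected semisimple subgroup of $G$ has a totally geodesic orbit [12]. So $X$ contains a copy of $Sp_4(\mathbb R)/U(2)$, and the examples just obtained in that subspace violate (20) in $X$ as well.

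There remain the spaces $SL_3(\mathbb C)/SU(3)\subset SL_3(\mathbb H)/Sp(3)\subset E_{6(-26)}/F_4$. In the first one, describe a flag by a vector $w$ and a linear form $\ell$ with $\ell(w)=0$. Let $\xi_1$ be given by $w_1=(1,0,0)$ and $\ell_1=(0,0,1)$. The flags opposite to $\xi_1$ are
$$w=(z,b,1),\qquad\ell=(1,-a,ab-z),$$
where $a,b$ are the superdiagonal entries, and $z$ the corner entry, of the corresponding element of $N$. These formulas show that an antipodal family is in general position when any three of its vectors, and any three of its forms, are independent.

Define $\xi_2,\xi_3,\xi_4$ by
$$(a,b,z)=(0,0,0),\qquad\big(1,1,\tfrac12\big),\qquad\big(2,1+\mathrm i,\tfrac{1+3\mathrm i}2\big).$$
Then $\ell_1(w_j)=\ell_j(w_1)=1$ for $j=2,3,4$, and
$$\ell_2(w_3)=\ell_3(w_2)=\tfrac12,\qquad\ell_3(w_4)=\ell_4(w_3)=\tfrac{\mathrm i}2,\qquad\ell_2(w_4)=\tfrac{1+3\mathrm i}2,\quad\ell_4(w_2)=\tfrac{3+\mathrm i}2.$$
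Thus $|\ell_j(w_l)|=|\ell_l(w_j)|\ne0$ for $j\ne l$. The four directions are antipodal, and by Lemma 4.3 they have an ideal frame.

The three values of $a$ are distinct, as are those of $b$. Also $\det(w_2,w_3,w_4)=-\mathrm i$ and $\det(\ell_2,\ell_3,\ell_4)=-(1+\mathrm i)/2$. The four directions are therefore in general position, and by i) they form a set $\mathcal I(C)$.

In a suitable coordinate $s$ on $E(\xi_1,\xi_2)\cong\mathbb R$, the function $\psi$ of the triple $(\xi_1;\xi_2,\xi_j)$ is proportional to $|a|^2e^{-s}+|b|^2e^s$. The ratio $|a/b|$ is $1$ for $j=3$ and $\sqrt2$ for $j=4$. These two functions have no common minimizer, so by (21) no rank one subspace has all four directions in its boundary. In the two larger spaces the directions remain regular and $E(\xi_1,\xi_2)$ is unchanged, so the same conclusion holds there. $\square$

For finite sets containing singular directions, or not in general position, Proposition 2.3 and Theorem 3.1 leave a gap in (P). They do not decide the sets which have an ideal frame and only balanced triples, but in which some triple fails to be stable or two triples based at the same point have different orders.

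## References

[1] M. T. Anderson: The Dirichlet problem at infinity for manifolds of negative curvature, J. Differential Geom. 18 (1983) 701–721.

[2] A. Balser: Convex rank 1 subsets of Euclidean buildings (of type $A_2$), arXiv:math/0610947. Theorem 2 of this paper is proved in [3, Chapter IV].

[3] A. Balser: On the Interplay between the Tits Boundary and the Interior of Hadamard Spaces, doctoral thesis, Universität München (2006).

[4] A. Borel, J. Tits: Groupes réductifs, Publ. Math. IHÉS 27 (1965) 55–150.

[5] D. H. Collingwood, W. M. McGovern: Nilpotent Orbits in Semisimple Lie Algebras, Van Nostrand Reinhold, New York (1993).

[6] P. Eberlein: Geometry of Nonpositively Curved Manifolds, University of Chicago Press, Chicago (1996).

[7] E. Ernst, M. Volle: When is a convex cone the cone of all the half-lines contained in a convex set?, J. Convex Analysis 16 (2009) 749–766.

[8] H. Hirai: Convex analysis on Hadamard spaces and scaling problems, arXiv:2203.03193.

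[9] G. Kempf, L. Ness: The length of vectors in representation spaces, in: Algebraic Geometry (Copenhagen, 1978), Lecture Notes in Math. 732, Springer, Berlin (1979) 233–243.

[10] B. Kleiner, B. Leeb: Rigidity of invariant convex sets in symmetric spaces, Invent. Math. 163 (2006) 657–676; arXiv:math/0412123.

[11] B. Leeb: A characterization of irreducible symmetric spaces and Euclidean buildings of higher rank by their asymptotic geometry, Bonner Math. Schriften 326 (2000); arXiv:0903.0584.

[12] G. D. Mostow: Some new decomposition theorems for semi-simple groups, Mem. Amer. Math. Soc. 14 (1955) 31–54.
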